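\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ulam}{\underline{\lambda}}

\begin{document}

\title{On fixed-point continuation and the trade-off curve\\ of matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-point continuation changes the penalty parameter after every proximal-gradient step, in the hope that a single run traces the trade-off curve of the problem. We prove that it does so for nuclear norm regularized matrix completion, when the step length is matched to the sampling rate. Let an $n\times n$ matrix of rank $r$ and incoherence $\mu$ be observed, with centered i.i.d.\ sub-exponential noise, on a random set of expected size at least $C\chi\mu rn\log^3n$, where $\chi=1+\sqrt{\mu r^3/n}$. This size is linear in the rank if $\mu r^3\le n$, and it does not involve the singular values. With high probability the following holds for all parameters above a noise threshold (zero for exact data), and for all schedules that start high enough and at most halve the parameter at each step. The minimizers are unique, minimizers and iterates have rank at most $r$, and every step divides the distance to the current minimizer by at least four. Above the threshold, a geometric schedule yields the curve to relative accuracy $\delta$ in $O(1+\delta^{-1/2}\log(\lambda_{\max}/\lambda_{\min}))$ steps. The algorithm uses the same data at every step and does not need to know the rank.
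\end{abstract}

\section{Introduction}\label{sec:intro}

Our aim is to compute in one sweep the solutions of the following convex problem, for a whole range of its penalty parameter.

\begin{problem}\label{problem}
Solve
\begin{equation}\label{eq:problem}
\min_{X\in\R^{n_1\times n_2}}F_\lambda(X)\equiv f(X)+\lambda g(X),\qquad
f(X)=\frac1{2p}\|P_\Omega(X-M-Z)\|_F^2,\quad g(X)=\|X\|_*,
\end{equation}
where
\begin{itemize}
\item $M$ is a fixed matrix of rank $r\ge1$, with singular values $s_1\ge\dots\ge s_r>0$ and orthonormal singular vectors $U_1\in\R^{n_1\times r}$, $U_2\in\R^{n_2\times r}$;
\item $\Omega$ contains each position independently with probability $p$, and $P_\Omega$ sets the entries outside $\Omega$ to zero;
\item the entries of $Z$ are i.i.d., centered and independent of $\Omega$, with $\E|Z_{ij}|^k\le k!\,\sigma^k$ for all $k\ge2$ and some $\sigma\ge0$;
\item $\lambda>0$.
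\end{itemize}
\end{problem}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. We set
\[
n=n_1+n_2,\qquad \nu=\max\{\|U_1\|_{2,\infty}^2,\|U_2\|_{2,\infty}^2\},\qquad \chi=1+r\sqrt\nu .
\]
For a square matrix $\nu=\mu r/n_1$, where $\mu$ is the usual incoherence parameter.

The map $\prox_{\lambda g}$ soft-thresholds the singular values at level $\lambda$. We study the \emph{fixed-point continuation} method
\begin{equation}\label{eq:method}
\begin{cases}
X_0=0\\
X_{k+1}=\prox_{\lambda_kg}(X_k-\nabla f(X_k)),\quad k=0,1,\ldots
\end{cases}
\end{equation}
Continuation of this kind was proposed for $\ell_1$ penalties in \cite{HYZ}, and it underlies two standard solvers for Problem~\ref{problem} \cite{MGC,MHT}. The step length in \eqref{eq:method} is $1$, while $\nabla f$ has Lipschitz constant $L=1/p$. For small $p$ it is therefore far outside the classical range $(0,2/L)$.

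Fest et al.\ \cite{Fest} considered one step per parameter value for general convex $f$ and $g$, with classical step lengths. They proved convergence to a minimizer of $F_\lambda$ when $\sum_k|\lambda_k-\lambda|<\infty$. Their motivation was a different property, which they supported by an experiment: the intermediate iterates should be close to the minimizers $\hat X(\lambda_k)$, so that the whole trade-off curve costs about as much as one of its points.

We prove this property for Problem~\ref{problem}. Fix $0<\varepsilon\le1/4$. With a sufficiently large absolute constant $C_0$, we assume and define
\begin{equation}\label{eq:assumption}
p\ge C_0\,\varepsilon^{-2}\chi\,\nu\log^3n,\qquad\qquad
\ulam=\frac{\sigma}{\varepsilon}\sqrt{\frac{C_0\,\chi\,n\log^3n}{p}} .
\end{equation}
A sequence of positive parameters is called \emph{admissible} if
\begin{equation}\label{eq:admissible}
\lambda_0\ge\|M\|/2,\qquad \lambda_{k+1}\ge\lambda_k/2,\qquad \lambda_k\ge\ulam\qquad(k\ge0).
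\end{equation}
Theorem~\ref{thm:1} states that, with probability at least $1-n^{-10}$, the minimizer $\hat X(\lambda)$ is unique for every positive $\lambda\ge\ulam$, and every admissible sequence gives
\[
\|X_{k+1}-\hat X(\lambda_k)\|_F\le\varepsilon\|X_k-\hat X(\lambda_k)\|_F,\qquad
\rank X_{k+1}\le r,\qquad \|X_{k+1}-M\|\le(1+\varepsilon)\lambda_k .
\]
One event serves all sequences, so the parameters may be chosen from the data during the run. Theorem~\ref{thm:2} deduces that $O(\delta^{-1/2})$ steps per halving of $\lambda$ give the trade-off curve above $\ulam$ to relative accuracy $\delta$. Nothing is assumed about the condition number $\kappa=s_1/s_r$, the size of $s_r$, or the position of the thresholds among the singular values.

Earlier geometric rates for continuation rest on restricted isometry or restricted eigenvalue conditions \cite{GM,XZ,EF}. Entry sampling does not satisfy them, because $P_\Omega$ annihilates some matrices of rank one. Approximate regularization paths with $O(\delta^{-1/2})$ grid points are known \cite{MY,Ndiaye}, but there a problem has to be solved to a prescribed accuracy at each grid point. Here one step is enough.

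The closest result on the minimizers of \eqref{eq:problem} is due to Chen, Chi, Fan, Ma and Yan \cite{CCFMY}. They treat a single parameter of order $\sigma\sqrt{n/p}$, which is smaller than $\ulam$, and obtain a nearly rank-$r$ minimizer with spectral and entrywise error bounds. They require of order $\kappa^4\mu^2r^2n\log^3n$ observations, and $s_r$ must lie well above that parameter. A continuation method has to pass through the singular values, where soft thresholding is not differentiable.

Much is known about the different task of recovering $M$ from exact entries. Singular value projection was analysed in \cite{JN} with fresh samples and in \cite{DC} without them, at the price of higher powers of $r$; see also \cite{KLLST}. Recently, $O(\mu rn\log n)$ entries were shown to suffice for nuclear norm minimization \cite{Hariri,Yan}, and optimal or nearly optimal sample sizes were reached by nonconvex procedures that take the rank as an input \cite{CLY,OptS}. These sample sizes are smaller than \eqref{eq:assumption}. The new content of our theorems is the control of the regularization path and of the unmodified iteration \eqref{eq:method} along it.

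The proof expands the iterates into polynomials in the sampling pattern. Eigenvector series were used for matrix completion in \cite{JN}, and high moments of the sampling operator in \cite{CT}. We estimate our moments by an incoherent version of the graph sum bound of Mingo and Speicher \cite{MS}. The remaining obstacle is that the coefficients of the polynomials are nonsmooth functions of the same sample. We overcome it by showing that an independent sample produces almost the same coefficients. The second sample is only a device of the proof.

Section~\ref{sec:tradeoff} reduces the tracking of the trade-off curve to one inequality. Section~\ref{sec:convergence} establishes this inequality along all admissible runs and proves the two theorems. Section~\ref{sec:conclusions} discusses their limits.

\section{Trade-off curve}\label{sec:tradeoff}

The trade-off curve is the graph of $\varphi(\tau)=\min\{f(X):g(X)\le\tau\}$. For every $\lambda>0$ we have $\varphi(\tau)\ge\min F_\lambda-\lambda\tau$. Hence the height of a point above the curve is controlled by its objective gap:
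\begin{equation}\label{eq:height}
0\le f(X)-\varphi(g(X))\le F_\lambda(X)-\min F_\lambda .
\end{equation}
With $H=\mathrm{Id}-p^{-1}P_\Omega$ and $W=p^{-1}P_\Omega Z$, the gradient step reads
\begin{equation}\label{eq:gradstep}
X-\nabla f(X)=M+W+H(X-M).
\end{equation}
The norm of $H$ can be as large as $1/p-1$. Suppose, however, that a set $\cC$ of matrices satisfies
\begin{equation}\label{eq:restricted}
|\langle\Delta,H\Delta'\rangle|\le\varepsilon\|\Delta\|_F\|\Delta'\|_F\qquad\forall\,\Delta,\Delta'\in\cC-\cC .
\end{equation}

\begin{property}\label{prop}
Assume \eqref{eq:restricted}. Let $X^+=\prox_{\lambda g}(X-\nabla f(X))$, and let $\hat X,\hat X'$ minimize $F_\lambda,F_{\lambda'}$. If $X,X^+,\hat X,\hat X'$ belong to $\cC$, and the last three have rank at most $m$, then:
\begin{enumerate}
\item $\|X^+-\hat X\|_F\le\varepsilon\|X-\hat X\|_F$;
\item $\|\hat X-\hat X'\|_F\le2\sqrt m\,|\lambda-\lambda'|$;
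\item $F_{\lambda'}(X^+)-F_{\lambda'}(\hat X')\le\big(\varepsilon\|X-X^+\|_F+\sqrt{2m}\,|\lambda-\lambda'|\big)\|X^+-\hat X'\|_F$.
\end{enumerate}
\end{property}

\begin{proof}
1) The minimizer $\hat X$ is a fixed point of the step, and proximal maps are firmly nonexpansive. By \eqref{eq:gradstep}, $\|X^+-\hat X\|_F^2\le\langle X^+-\hat X,H(X-\hat X)\rangle$. Now apply \eqref{eq:restricted}.

2) Put $\Delta=\hat X-\hat X'$. The subgradients $G=-\nabla f(\hat X)/\lambda\in\partial g(\hat X)$ and $G'=-\nabla f(\hat X')/\lambda'\in\partial g(\hat X')$ have spectral norm at most $1$, and $\Delta-H\Delta=\lambda(G'-G)+(\lambda'-\lambda)G'$. Monotonicity of $\partial g$ gives
\[
(1-\varepsilon)\|\Delta\|_F^2\le|\lambda-\lambda'|\,\|\Delta\|_*\le\sqrt{2m}\,|\lambda-\lambda'|\,\|\Delta\|_F .
\]

3) The matrix $G^+=(X-\nabla f(X)-X^+)/\lambda$ belongs to $\partial g(X^+)$. Thus
\[
\nabla f(X^+)+\lambda'G^+=H(X-X^+)+(\lambda'-\lambda)G^+
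\]
is a subgradient of $F_{\lambda'}$ at $X^+$. Take its inner product with $X^+-\hat X'$.
\end{proof}

\begin{remark}
The schedule is what keeps the long step stable. Take $p<1/2$ and $\lambda_k\equiv\lambda$. The residuals $R_k=P_\Omega(X_k-M-Z)$ satisfy $\|R_{k+1}\|_F\ge(1/p-1)\|R_k\|_F-\lambda\sqrt n$, so they diverge whenever $\lambda\sqrt n<(1/p-2)\|R_0\|_F$. With a classical step length, on the other hand, the unobserved part of the iterate moves by at most $2p\lambda\sqrt n$ per step. Filling it in then takes a number of steps at least proportional to $1/\lambda$.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

We construct a set $\cC$ that satisfies \eqref{eq:restricted} and contains all iterates and minimizers. This takes six lemmas. Throughout, \eqref{eq:assumption} is in force, $C$ denotes absolute constants, and $C_0$ is chosen last. Put
\[
\gamma=\frac{\varepsilon}{\sqrt{C_0\chi\log^3n}},\qquad\text{so that}\qquad \frac\nu p\le\gamma^2,\qquad\ulam=\frac\sigma\gamma\sqrt{\frac np}.
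\]
Since $\nu n\ge2r$, we have $p\ge\nu\ge1/n$, $\nu\le1/4$ and $\varepsilon\ge\gamma\ge n^{-1/2}$. Moreover, a large $C_0$ forces $n$ to exceed any given absolute constant.

We identify $X\in\R^{n_1\times n_2}$ with the symmetric matrix $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. This preserves $\|\cdot\|$ and $\|\cdot\|_\infty$ and doubles inner products, so \eqref{eq:restricted} is unaffected. Ranks and Frobenius norms in the two theorems refer to the original matrices. Let $\clip(x)$ be the point of $[-1,1]$ nearest to $x$, and $S(x)=x-\clip(x)$. Then $\prox_g$ becomes the matrix function $S$, which is firmly nonexpansive on symmetric matrices. The map $H$ becomes entrywise multiplication by a symmetric matrix $h$ with zero diagonal blocks. In this form it acts on all $n\times n$ matrices, and $\|HX\|_F\le n\|X\|_F$. Finally, set
\[
U=\begin{pmatrix}U_1&0\\0&U_2\end{pmatrix},\qquad Q=UU^T,\qquad\Pi=I-Q,\qquad w=W/\ulam\quad(w=0\text{ if }\sigma=0).
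\]

For a symmetric matrix $E$ and a triple $\pi=(\alpha,\beta,\lambda)\in[0,1]\times[0,2]\times(0,\infty)$, define
\[
\Phi_\lambda(E)=S(M/\lambda+E)-M/\lambda=E-\clip(M/\lambda+E),\qquad T_\pi(E)=\alpha w+\beta H\Phi_\lambda(E).
\]
By \eqref{eq:gradstep}, the matrices $E_k=(W+H(X_k-M))/\lambda_k$ satisfy
\begin{equation}\label{eq:recursion}
X_{k+1}-M=\lambda_k\Phi_{\lambda_k}(E_k),\qquad E_{k+1}=T_{\pi_k}(E_k),\qquad
\pi_k=\Big(\frac{\ulam}{\lambda_{k+1}},\frac{\lambda_k}{\lambda_{k+1}},\lambda_k\Big).
\end{equation}
This also holds for $k=-1$ if we set $\lambda_{-1}=\|M\|$ and $E_{-1}=0$. So every admissible run is an orbit of $0$ under the maps $T_\pi$.

\subsection{Soft thresholding near a low-rank matrix}

For $l\ge0$ let $\psi_l(x)=S(x)x^{-l}$, with $\psi_l=0$ on $[-1,1]$. Define
\[
V_a(E)=(\Pi E)^aU,\qquad \Sigma_a(E)=U^TE(\Pi E)^aU\qquad(a\ge0),
\]
\[
K_0(\lambda,E)=U^T\Phi_\lambda(E)U,\qquad K_l(\lambda,E)=U^T\psi_l(M/\lambda+E)U\qquad(l\ge1).
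\]
The first lemma confines the nonsmoothness of $\Phi_\lambda$ to the $2r\times2r$ matrices $K_l$.

\begin{lemma}\label{lem:expansion}
Let $\lambda>0$, and let $E,E'$ be symmetric with $\|E\|,\|E'\|\le1/4$. Then for all $l\ge0$ we have $\|K_l(\lambda,E)\|\le2$, and
\begin{gather}
\Phi_\lambda(E)=\sum_{a,b\ge0}V_a(E)\,K_{a+b}(\lambda,E)\,V_b(E)^T,\label{eq:expansion}\\
\|K_l(\lambda,E)-K_l(\lambda,E')\|_F\le\sum_{a\ge0}\|\Sigma_a(E)-\Sigma_a(E')\|_F .\label{eq:stability}
\end{gather}
\end{lemma}

\begin{proof}
The norm bound follows from $\|\Phi_\lambda(E)\|\le1+\|E\|$ and $|\psi_l|\le1$ for $l\ge1$. Let $B=M/\lambda+E$ and $Bx=tx$ with $|t|\ge1$. Since $\Pi M=0$, we have $x=Qx+t^{-1}\Pi Ex$, and therefore
\begin{equation}\label{eq:eigenvector}
x=\sum_{a\ge0}t^{-a}V_a(E)U^Tx .
\end{equation}
Inserting this in the spectral decomposition of $S(B)$, and using $M=QMQ$, gives \eqref{eq:expansion}.

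Every $\psi_l$ is $1$-Lipschitz. Indeed, for $x>1$ and $y=1/x$, the derivative $y^l-ly^l(1-y)$ is a difference of two numbers in $[0,1]$, and the case $x<-1$ is symmetric.

Let $R(z)=U^T(z-B)^{-1}U$, and let primes refer to $E'$. For $|z|>1$ outside the spectra, the Schur complement formula gives $R(z)^{-1}=z-U^TMU/\lambda-\sum_az^{-a}\Sigma_a$. Hence
\[
R(z)-R'(z)=\sum_{a\ge0}z^{-a}R(z)(\Sigma_a-\Sigma_a')R'(z).
\]
Multiply by the local holomorphic extension of $\psi_l$, and sum the residues at the eigenvalues of $B$ and $B'$ of modulus greater than $1$. The left side gives $K_l-K_l'$. If $(t_i,x_i)$ and $(t_j',x_j')$ are complete orthonormal eigensystems of $B$ and $B'$, the term $a$ on the right gives
\[
U^T\Big(\sum_{i,j}c_{ij}\,x_ix_i^T\,U(\Sigma_a-\Sigma_a')U^T\,x_j'x_j'^T\Big)U .
\]
Here $c_{ij}=0$ if $|t_i|,|t_j'|\le1$. Otherwise $c_{ij}$ is the divided difference of $\psi_{l+a}$ at $t_i,t_j'$, or its derivative if these points coincide. Thus $|c_{ij}|\le1$, and the Frobenius norm of the term is at most $\|\Sigma_a-\Sigma_a'\|_F$.
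\end{proof}

\begin{lemma}\label{lem:net}
There is a nonrandom set $\cP$ of at most $n^{30}$ triples with the following property. For every triple $\pi$ there is $\pi'\in\cP$ such that $\|T_\pi(E)-T_{\pi'}(E)\|_F\le\frac12n^{-6}$ whenever $\|E\|\le1/4$ and $\|w\|\le1$.
\end{lemma}

\begin{proof}
Round $\alpha$ and $\beta$ to multiples of $n^{-8}$. It then suffices to find $n^{12}$ values $\lambda'$ such that every $\Phi_\lambda$ is within $n^{-8}$ of some $\Phi_{\lambda'}$, in spectral norm and uniformly for $\|E\|\le1/4$.

If $t=\lambda/\lambda'\ge1$, then $M/\lambda'+E=t(M/\lambda+E/t)$ and $|\clip(tx)-\clip(x)|\le t-1$. As $\clip$ is nonexpansive in the Frobenius norm, $\|\Phi_\lambda(E)-\Phi_{\lambda'}(E)\|\le(t-1)(1+\sqrt n)$. Geometric grids of ratio $1+n^{-9}$ therefore cover the intervals $[n^{-9}s_i,n^9s_i]$, with at most $n^{11}$ points in total.

There remain at most $r+1$ intervals. On each of them the eigenvalues of $M/\lambda$ are above $n^9$, below $-n^9$, or of modulus below $n^{-9}$. The three spectral projectors $P_+,P_-,P_0$ do not depend on $\lambda$. By the Weyl and Davis--Kahan inequalities, the corresponding projectors $\hat P_+,\hat P_-,\hat P_0$ of $B=M/\lambda+E$ differ from them by $O(n^{-9})$, and $\|B\hat P_0\|\le1$. Hence $B\hat P_0=P_0B\hat P_0+O(n^{-9})$, and
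\[
\clip(B)=\hat P_+-\hat P_-+B\hat P_0=P_+-P_-+P_0EP_0+O(n^{-9}).
\]
So one point in each of these intervals is enough.
\end{proof}

\subsection{Moment estimates}

Call an $n\times n$ matrix \emph{flat} if it equals $AB^T$, where $A$ and $B$ are complex matrices with at most $n$ columns, spectral norm at most $1$, and row norms at most $\sqrt\nu$. Consider a multigraph whose edges carry $n\times n$ matrices. Its \emph{value} is the sum, over all labellings of the vertices by $1,\dots,n$, of the product of the corresponding matrix entries. The next proof follows the operator method of \cite{MS}, and keeps track of the gain due to flatness.

\begin{lemma}\label{lem:euler}
Let a connected multigraph have $v$ vertices, all of even degree, and $e$ edges, all carrying flat matrices. Then its value has modulus at most $n\nu^{e-v}$. The same holds if the label of each vertex is restricted to a given subset.
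\end{lemma}

\begin{proof}
The case $e=0$ is clear. Otherwise follow a closed Euler tour. Write the matrix of its $k$th edge, in the direction of travel, as $A_kB_k^T$. Let $a_k(i),b_k(i)$ be the $i$th rows of $A_k,B_k$, written as columns, and put $R_k(i)=b_{k-1}(i)a_k(i)^T$ with $b_0=b_e$. The value is the trace of
\[
R=\sum_{\text{labellings}}R_1(i_1)\cdots R_e(i_e),
\]
where $i_k$ is the label of the $k$th vertex visited. With sums over any subset of labels, flatness gives
\[
\Big\|\sum_iR_k(i)\Big\|\le1,\qquad\|R_k(i)\|\le\nu,\qquad
\Big\|\sum_iR_k(i)R_k(i)^*\Big\|\le\nu,\qquad\Big\|\sum_iR_k(i)^*R_k(i)\Big\|\le\nu .
\]
Represent a vertex visited once by $\sum_iR_k(i)$. Give every other vertex its own auxiliary space, with orthonormal basis $u_0,\dots,u_n$. Represent its first, intermediate and last visits by
\[
\sum_iR_k(i)\otimes u_0u_i^T,\qquad\sum_iR_k(i)\otimes u_iu_i^T,\qquad\sum_iR_k(i)\otimes u_iu_0^T,
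\]
acting as the identity on the other auxiliary spaces. These operators have norms at most $\sqrt\nu$, $\nu$ and $\sqrt\nu$. The product along the tour is $R$ tensored with copies of $u_0u_0^T$. A vertex visited $m$ times contributes $\nu^{m-1}$, so $\|R\|\le\nu^{e-v}$. Finally, $R$ has at most $n$ rows.
\end{proof}

A \emph{core} is a matrix $UKU^T$ with $K\in\R^{2r\times2r}$. It is flat if $\|K\|\le1$. \emph{Words} are expressions defined recursively:
\begin{itemize}
\item cores and $w$ are words, and a product of words is a word;
\item a word is \emph{anchored} if it is a core, or a product with a core among its factors;
\item if $\omega$ is anchored, then $H(\omega)$ is a word.
\end{itemize}
The \emph{degree} of a word is the number of occurrences of $H$ and $w$. In an anchored word, replace one core, at any depth, by $QX$ or by $XQ$. This defines a linear map $\cL$ of $X\in\R^{n\times n}$, which we call an \emph{opening} of the word. We write $\|\cL\|$ for its norm with respect to $\|\cdot\|_F$.

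\begin{lemma}\label{lem:moments}
Let $\omega$ be a word of degree $d\ge1$ whose cores are nonrandom, with $\|K\|\le1$. Let $q\ge\log n$ be an integer, and let $700\gamma\sqrt{qd}\le\theta\le1$. Then each of the random variables
\[
\|\omega\|,\qquad\nu^{-1/2}\|\omega U\|_{2,\infty},\qquad\nu^{-1/2}\|U^T(\omega-\E\omega)U\|
\]
has $L^{2q}$ norm at most $\theta^d$. If $\omega$ is anchored, the same holds for $\|\cL\|$, for every opening $\cL$.
\end{lemma}

\begin{proof}
\emph{Step 1: the graph of a word.} We attach to each word a graph with two terminals. A core is one solid edge. The word $w$ is a dashed edge carrying $w$, in parallel with a solid edge carrying the all-ones matrix. Products are composed in series. For $H(\omega)$ we add a dashed edge, carrying $h$, between the terminals of $\omega$. The entries of a word are obtained by fixing the labels of the terminals and summing over the other labels. By induction:
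\begin{itemize}
\item the solid edges form a path through all vertices, from one terminal to the other;
\item the dashed edges form a forest;
\item the terminals of an anchored word lie in different trees of this forest.
\end{itemize}

\emph{Step 2: expected values.} Glue such graphs along vertices to obtain a graph with $v$ vertices, $e$ solid edges and $N=2qd$ dashed edges. Assume that all solid degrees are even and that the solid graph has at most two components. Let the dashed graph have $t$ components. Isolated vertices count as components in both graphs.

A dashed edge vanishes unless one end has a row label (at most $n_1$) and the other a column label. Fix one of the $2^N$ choices of row ends. If $b_{ij}$ is the indicator of $(i,j)\in\Omega$, a dashed edge now carries
\[
1-\frac{b_{ij}}p\qquad\text{or}\qquad\gamma\sqrt{\frac pn}\cdot\frac{b_{ij}Z_{ij}}{p\sigma}.
\]
Expand the expectation of the product of these variables as a sum, over partitions of the dashed edges, of products of joint cumulants. By independence, a block contributes only if all its edges have the same position $(i,j)$. Its cumulant then does not depend on that position. So each partition identifies the row ends within each block, and likewise the column ends, and leaves a sum involving only the solid edges.

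Blocks of size one vanish. The cumulant generating function of $(b_{ij},b_{ij}Z_{ij}/\sigma)$ is
\[
\log\big(1+p(\exp(x)\,\E\exp(yZ_{ij}/\sigma)-1)\big).
\]
It is holomorphic and bounded by $p$ for $|x|,|y|\le1/8$. By Cauchy's estimate, a block of size $m\ge2$ contributes at most $m!\,8^mp^{1-m}$, times $\gamma\sqrt{p/n}$ for each of its $w$-edges. The derivative in $y$ vanishes at $y=0$, so blocks with exactly one $w$-edge vanish too.

The all-ones edges thus come in parallel groups of size at least two. Choose an odd integer $m_0\in[2\nu n,4\nu n]$. In each group, replace the all-ones matrices by matrices with entries $\exp(2\pi\sqrt{-1}\,kij/m_0)$, where the exponents $k\in\{1,-1,-2\}$ sum to zero. This does not change the value. Each new matrix equals $(\sqrt{m_0}/\nu)BOB^T$, where $O$ is a unitary Fourier matrix and row $i$ of $B$ has the single nonzero entry $\sqrt\nu$ in column $i\bmod m_0$. Since $\|B\|^2=\nu\lceil n/m_0\rceil\le1$, it is a flat matrix multiplied by at most $2\sqrt{n/\nu}$.

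Consider a partition with block sizes $m_1,\dots,m_c\ge2$. After the identifications, the dashed graph has $t'\le t$ components and at most $c$ distinct edges, so there are at most $c+t'$ vertices. Apply Lemma~\ref{lem:euler} to each solid component. As $\gamma\sqrt{p/\nu}\ge1$, the partition contributes at most
\[
n^2\nu^{e-N-t'}\big(16\gamma\sqrt{p/\nu}\big)^N(\nu/p)^{N-c}\,m_1!\cdots m_c!\,.
\]
The sum of $m_1!\cdots m_c!$ over all partitions into $c$ blocks is $\binom{N-1}{c-1}N!/c!\le\binom{N-1}{c-1}N^{N-c}$. Since $c\le N/2$ and $N\nu/p\le1$, we have $(N\nu/p)^{N-c}\le(N\nu/p)^{N/2}$. Summing over $c$ and over the row ends, we bound the modulus of the expected value by
\begin{equation}\label{eq:graphbound}
n^2\,\nu^{e-N-t}\,(64\gamma\sqrt N)^N .
\end{equation}
If only partitions with $t'\le t-q$ are summed, this bound gains a factor $\nu^q$.

\emph{Step 3: openings.} We use $\|\cL\|^{2q}\le\tr(\cL^*\cL)^q$. Draw $QX$ or $XQ$ as two solid edges and delete the edge $X$. The trace is the value of $2q$ copies of this graph, glued in a ring, alternately at the two terminals and at the two ends of the deleted edge. The solid edges form two cycles, one of which may be a single vertex without edges. So $e\ge v-1$.

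Gluing two copies at their terminals creates no dashed cycle, because the word is anchored. Of the two ends of the deleted edge, the one between $Q$ and $X$ meets no dashed edge. In the dashed graph, the $q$ doubled copies are therefore joined in a ring through single vertices, which creates at most one cycle. Hence $t\le v-N+1$ and $e-N-t\ge-2$. By \eqref{eq:graphbound} and $q\ge\log n$,
\[
\E\|\cL\|^{2q}\le n^4(64\gamma\sqrt{2qd})^{2qd}\le\theta^{2qd}.
\]
The bound for $\|\omega\|$ is the special case $\cL(X)=QX\omega$.

\emph{Step 4: rows.} We have $\|\omega U\|_{2,\infty}^{2q}\le\sum_i((\omega Q\omega^T)_{ii})^q$. The graph consists of $2q$ copies of $\omega$ with a common left terminal, whose right terminals are joined in pairs by edges $Q$. Here $e=v+q-1$ and $t=v-N$. So \eqref{eq:graphbound} contains the factor $\nu^{q-1}\le n\nu^q$, as required.

\emph{Step 5: fluctuations.} With $\omega_0=\omega-\E\omega$, we have $\|U^T\omega_0U\|^{2q}\le\tr(\omega_0^TQ\omega_0Q)^q$. Without centering, the graph is a ring of $2q$ copies of $\omega$ separated by edges $Q$, so $e=v$ and $t=v-N$. By inclusion--exclusion, centering removes exactly those partitions in which the dashed edges of some copy form a union of blocks. In the remaining partitions, each copy has a tree that is merged with a tree of another copy. Hence $t'\le t-q$, and we gain the factor $\nu^q$.
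\end{proof}

\subsection{Removing the dependence on the sample}

For $V,V'\in\R^{n\times2r}$, let $[V,V']$ be the larger of the norms, with respect to $\|\cdot\|_F$, of the maps
\[
X\mapsto V^TH(V'X)\qquad\text{and}\qquad X\mapsto V^TH(XV'^T).
\]
This is a seminorm in each argument, and $[V,V']\le n\|V\|\|V'\|$. Set
\[
\vartheta=\varepsilon/10,\qquad D=\lceil10\log_2n\rceil,\qquad\text{so that}\quad\vartheta^D\le2^{-D}\le n^{-10}.
\]

\begin{lemma}\label{lem:short}
With probability at least $1-n^{-10}$, we have $\|w\|\le1$ and the following holds. For every sequence $(\pi_0,\dots,\pi_{D-1})\in\cP^D$ there are symmetric \emph{reference matrices} $\tilde E_0=0,\tilde E_1,\dots,\tilde E_D$ with
\begin{equation}\label{eq:defect}
\|\tilde E_{j+1}-T_{\pi_j}(\tilde E_j)\|_F\le n^{-7}.
\end{equation}
Any two reference matrices $E,E'$, from the same sequence or from different ones, satisfy
\begin{equation}\label{eq:reference}
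\|E\|\le\vartheta,\qquad\sum_{a\ge0}\|V_a(E)\|_{2,\infty}\le\tfrac32\sqrt\nu,\qquad\sum_{a,b\ge0}[V_a(E),V_b(E')]\le\vartheta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a truncated iteration.} Fix a sequence of triples $\pi_j=(\alpha_j,\beta_j,\lambda_j)$ in $\cP$, and attach to it symbols $K_{j,l}$, $0\le j,l<D$. Put $\sE_0=0$. Let $\sE_{j+1}$ be the linear combination of words obtained from
\begin{equation}\label{eq:formal}
\alpha_jw+\beta_j\sum_{a,b\ge0}H\big((\Pi\sE_j)^a\,UK_{j,a+b}U^T\,(\sE_j\Pi)^b\big)
\end{equation}
by writing $\Pi=I-Q$, multiplying out, and discarding all words of degree greater than $D$.

Only symbols with first index below $j$ occur in $\sE_j$, so we can assign values recursively. Let $\tilde E_j$ be the value of $\sE_j$. Give $K_{j,l}$ the value $K_l(\lambda_j,\tilde E_j)$ if $\|\tilde E_j\|\le1/4$, and $0$ otherwise. All these matrices are symmetric, and $\|K_{j,l}\|\le2$. We write $\bK$ for the family of these values, over all sequences in $\cP^D$. It is a function of the sample $\xi=(\Omega,Z)$.

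Define the \emph{weight} of a formal sum $\sum c_\omega\omega$ as $\sum|c_\omega|100^{-\deg\omega}$, where the identity has degree $0$. Because $\frac1{100}(1+2(10/9)^2)\le\frac1{20}$, induction on $j$ shows that
\begin{equation}\label{eq:sums}
\sE_j,\qquad\sum_{a\ge0}(\Pi\sE_j)^a,\qquad\sum_{a\ge0}\sE_j(\Pi\sE_j)^a
\end{equation}
have weights at most $1/20$, $10/9$ and $1/18$. We use weights as follows. Suppose that each word of degree $d$ in a sum of weight $c$ obeys a bound $(x/100)^d$, with $x\le1$. Then the words of degree at least $d_0$ contribute at most $cx^{d_0}$ in total.

A word of degree $d$ in \eqref{eq:sums} contains at most $d$ symbolic cores and at most $d$ copies of $Q$. Define a \emph{test word} to be a word of degree $d\in[1,3D]$ whose cores are at most $d+2$ copies of $Q$ and at most $d$ symbolic cores, the symbols coming from at most two sequences. For two given sequences, a test word is a string of length $O(D)$ over $O(D^2)$ letters. So there are at most $\exp(C\log^2n)$ test words and openings of test words.

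\emph{Step 2: a second sample.} Let $\xi'$ be an independent copy of $\xi$, with coefficients $\bK'$. For a large absolute constant $C_1$, put
\[
q=\lceil C_1\log^2n\rceil,\qquad\theta=700\gamma\sqrt{3qD},\qquad\rho=200\sqrt{r\nu}\,\theta .
\]
Then $\theta\le C\varepsilon/\sqrt{C_0\chi}$. For large $C_0$ it follows that
\begin{equation}\label{eq:chi}
3(2+\sqrt{2r}\rho)\theta\le6\theta+900\chi\theta^2\le\vartheta/100 .
\end{equation}

Condition on $\xi'$. Take a test word of degree $d$ with $m\le d$ symbolic cores, and regard these occurrences as separate variables. Let $J$ be one of the quantities in Lemma~\ref{lem:moments}, evaluated at $\xi$. It is the norm of an expression that is multilinear in these variables. Write the $i$th variable as $K_i'+\Delta_i$, where $K_i'$ is its value in $\bK'$ and $\|\Delta_i\|_F\le\rho$, and expand into $2^m$ terms. If the $O_i$ are independent Haar orthogonal matrices of size $2r$, then
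\[
\Delta_i=\E_O\big[2r\langle\Delta_i,O_i\rangle O_i\big],\qquad\E_O\big(2r\langle\Delta_i,O_i\rangle\big)^2=2r\|\Delta_i\|_F^2 .
\]
By Cauchy--Schwarz, a term with $s$ factors $\Delta_i$ is at most $(\sqrt{2r}\rho)^s(\E_OJ_O^2)^{1/2}$, where $J_O$ has $O_i$ in place of these factors. This bound does not depend on the $\Delta_i$. By Jensen's inequality and Lemma~\ref{lem:moments}, its $L^{2q}$ norm is at most $(\sqrt{2r}\rho)^s2^{m-s}\theta^d$. Therefore the supremum of $J$ over all $\Delta_i$ has $L^{2q}$ norm at most $((2+\sqrt{2r}\rho)\theta)^d$.

A random variable exceeds three times its $L^{2q}$ norm with probability at most $9^{-q}$. Take $C_1$ large, and use a union bound and \eqref{eq:chi}. Outside an event of probability $\frac12n^{-10}$, all test words and their openings, evaluated at $\xi$, satisfy
\begin{equation}\label{eq:uniform}
\|\omega\|,\quad\nu^{-1/2}\|\omega U\|_{2,\infty},\quad\|\cL\|\ \le\ (\vartheta/100)^d
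\end{equation}
whenever each variable is within Frobenius distance $\rho$ of its value in $\bK'$. We include in this event the following bound at the values $\bK'$ themselves, with the cores held fixed in the expectation:
\begin{equation}\label{eq:centre}
\|U^T(\omega-\E\omega)U\|_F\le\sqrt{2r\nu}\,(6\theta)^d .
\end{equation}
By symmetry, the same holds with the two samples exchanged. We work on the intersection of the two events.

\emph{Step 3: the two samples give close coefficients.} Fix a sequence in $\cP^D$. We prove by induction on $j$ that
\begin{equation}\label{eq:close}
\|K_{j,l}-K_{j,l}'\|_F\le\rho\qquad\text{for all }l .
\end{equation}
Assume this for all smaller indices. Then \eqref{eq:uniform} applies to the words of $\sE_j$, for each sample with its own coefficients. Thus $\|\tilde E_j\|,\|\tilde E_j'\|\le\vartheta/20$. By submultiplicativity, the bound $\|\omega\|\le(\vartheta/100)^d$ extends to the words of every degree in \eqref{eq:sums}.

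By \eqref{eq:stability}, it suffices to bound $\sum_a\|\Sigma_a(\tilde E_j)-\Sigma_a(\tilde E_j')\|_F$. Let $\omega$ be a word of degree $d\le D$ in the third sum of \eqref{eq:sums}. Write $G(\xi,\bK)$ for the value of $U^T\omega U$, and $\bar G(\bK)$ for its expectation over the sample with $\bK$ held fixed. Consider the chain
\[
G(\xi,\bK),\quad G(\xi,\bK'),\quad\bar G(\bK'),\quad\bar G(\bK),\quad G(\xi',\bK),\quad G(\xi',\bK').
\]
The second and fourth differences are bounded by \eqref{eq:centre}. In the other three, change the symbolic cores one at a time. Each change is given by an opening of $Q\omega Q$, applied to a matrix $U(K-K')U^T$ of Frobenius norm at most $\rho$. For the first and fifth differences we use \eqref{eq:uniform}. For the third we use $\|\E\cL\|\le\E\|\cL\|\le(2\theta)^d$, which Lemma~\ref{lem:moments} gives for all fixed cores of norm at most $2$. Each of these three differences is therefore at most $d(\vartheta/100)^d\rho$.

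Now sum over the words, using $d\vartheta^d\le\vartheta$, and bound the words of degree above $D$ by their spectral norms. We obtain
\[
\sum_a\|\Sigma_a(\tilde E_j)-\Sigma_a(\tilde E_j')\|_F
\le\frac1{18}\Big(3\vartheta\rho+1200\sqrt{2r\nu}\,\theta+2\sqrt{2r}\,\vartheta^D\Big)\le\rho,
\]
where we used $\sqrt\nu\,\theta\ge1/n$. This proves \eqref{eq:close}.

\emph{Step 4: conclusion.} By \eqref{eq:close}, the bounds \eqref{eq:uniform} hold for the sample $\xi$ with its own coefficients. This gives $\|w\|\le1$ and the first bound in \eqref{eq:reference}. The second sum in \eqref{eq:sums} gives
\[
\sum_a\|V_a(\tilde E_j)\|_{2,\infty}\le\tfrac{10}9(\sqrt\nu+\vartheta^D)\le\tfrac32\sqrt\nu .
\]
Let $\omega,\omega'$ be terms of degrees $d,d'\le D$ in two such sums. Then $[\omega U,\omega'U]$ is the larger of the norms of the openings
\[
X\mapsto Q\omega^TH(\omega'QX),\qquad X\mapsto Q\omega^TH(XQ\omega'^T),
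\]
which have degree $d+d'+1$. For the other pairs we use $[V,V']\le n\|V\|\|V'\|$. The last sum in \eqref{eq:reference} is thus at most $(10/9)^2(\vartheta/100+2n\vartheta^D)\le\vartheta$.

Finally, by \eqref{eq:expansion}, $T_{\pi_j}(\tilde E_j)-\tilde E_{j+1}$ is $\beta_jH$ applied to the terms of degree at least $D$ in the expansion of $\Phi_{\lambda_j}(\tilde E_j)$. These have total spectral norm at most $2(10/9)^2\vartheta^D$, which gives \eqref{eq:defect}. The assertion of the lemma involves only $\xi$, so it has probability at least $1-n^{-10}$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:short}, and all arguments are deterministic. Let $\cN$ be the closed set of symmetric matrices within Frobenius distance $n^{-3}$ of a reference matrix. Let $\cC$ be the set of symmetric matrices whose range lies in the spectral subspace of $M/\lambda+E$ for $\{|t|\ge1\}$, for some $\lambda>0$ and $E\in\cN$. It contains all multiples of such $S(M/\lambda+E)$. Taking $E=0$ and $\lambda=s_r$, we see that it also contains all symmetric matrices with range in that of $U$.

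\begin{lemma}\label{lem:long}
Every $E\in\cN$ satisfies $\|E\|\le\varepsilon$ and $\|\Phi_\lambda(E)\|_\infty\le8\nu$ for all $\lambda>0$. The set $\cC$ satisfies \eqref{eq:restricted}. For arbitrary triples $\pi_j$, the orbit $E_0=0$, $E_{j+1}=T_{\pi_j}(E_j)$ stays in $\cN$.
\end{lemma}

\begin{proof}
For $\|E\|,\|E'\|\le1/4$ we have $\sum_a\|V_a(E)\|\le4/3$ and $\sum_a\|V_a(E)-V_a(E')\|\le2\|E-E'\|$. Hence \eqref{eq:reference} holds on $\cN$ with right sides $2\vartheta$, $2\sqrt\nu$ and $2\vartheta$. Together with \eqref{eq:expansion}, this proves the first assertion.

Let $\Delta=X-X'$ with $X,X'\in\cC$. Let $E,E'\in\cN$ and $P,P'$ be the associated matrices and spectral projectors. Then $\Delta=P\Delta+(I-P)\Delta P'$. By \eqref{eq:eigenvector}, $P=\sum_aV_a(E)C_a$ with $\|C_a\|\le1$, and likewise for $P'$. Therefore
\[
\Delta=\sum_aV_a(E)Y_a+\sum_a\big(V_a(E')Y_a'\big)^T,\qquad\|Y_a\|_F,\|Y_a'\|_F\le\|\Delta\|_F .
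\]
Decompose $\Delta'$ in the same way. Since $H$ commutes with transposition, each of the four resulting double sums in $\langle\Delta,H\Delta'\rangle$ has modulus at most $2\vartheta\|\Delta\|_F\|\Delta'\|_F$. This proves \eqref{eq:restricted}.

For the last assertion, suppose that $E_j\in\cN$ for $j<k$, and let $s=\max\{k-D,0\}$. Round $\pi_s,\dots,\pi_{k-1}$ by Lemma~\ref{lem:net}, extend them to a sequence of length $D$ if necessary, and number the corresponding reference matrices from $\tilde E_s=0$. Then, for $s\le j<k$,
\[
E_{j+1}-\tilde E_{j+1}=\beta_jH\Delta_j+R_j,\qquad
\Delta_j=\Phi_{\lambda_j}(E_j)-\Phi_{\lambda_j}(\tilde E_j)\in\cC-\cC,\qquad\|R_j\|_F\le n^{-6}.
\]
For $j+1<k$, firm nonexpansiveness of $S$ and \eqref{eq:restricted} give
\[
\|\Delta_{j+1}\|_F^2\le\langle\Delta_{j+1},E_{j+1}-\tilde E_{j+1}\rangle
\le\|\Delta_{j+1}\|_F\big(\tfrac12\|\Delta_j\|_F+n^{-6}\big).
\]
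We have $\|\Delta_s\|_F\le\|E_s\|_F\le\sqrt n$, and $\Delta_s=0$ if $s=0$. So $\|\Delta_{k-1}\|_F\le2^{1-D}\sqrt n+2n^{-6}\le3n^{-6}$. It follows that $\|E_k-\tilde E_k\|_F\le7n^{-5}\le n^{-3}$, that is, $E_k\in\cN$.
\end{proof}

\subsection{Main theorems}

Let $r_\lambda\le r$ be the number of singular values of $M$ that exceed $\lambda/2$.

\begin{theorem}\label{thm:1}
There is an absolute constant $C_0$ with the following property. In the setting of Problem~\ref{problem}, let $0<\varepsilon\le1/4$ and assume \eqref{eq:assumption}. With probability at least $1-n^{-10}$, the following statements hold simultaneously for all positive $\lambda\ge\ulam$ and all runs of \eqref{eq:method} that satisfy \eqref{eq:admissible}.
\begin{enumerate}
\item $F_\lambda$ has a unique minimizer $\hat X(\lambda)$, and $\|\hat X(\lambda')-\hat X(\lambda)\|_F\le2\sqrt{r_\lambda}\,(\lambda'-\lambda)$ for $\lambda'\ge\lambda$.
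\item Both for $X=\hat X(\lambda)$, and for $X=X_{k+1}$ with $\lambda=\lambda_k$,
\[
\rank X\le r_\lambda,\qquad\|X-M\|\le(1+\varepsilon)\lambda,\qquad\|X-M\|_\infty\le8\nu\lambda .
\]
\item $\|X_{k+1}-\hat X(\lambda_k)\|_F\le\varepsilon\|X_k-\hat X(\lambda_k)\|_F$ for every $k\ge0$.
\end{enumerate}
Moreover, the starting value $\lambda_0=\max\{\|\nabla f(0)\|,\ulam\}$ satisfies $\lambda_0\ge\|M\|/2$.
\end{theorem}

\begin{proof}
By \eqref{eq:recursion} and Lemma~\ref{lem:long}, the iterate $X=X_{k+1}$, with $\lambda=\lambda_k$, has the form
\begin{equation}\label{eq:form}
X=\prox_{\lambda g}(M+\lambda E)=M+\lambda\Phi_\lambda(E),\qquad E\in\cN .
\end{equation}
Such a matrix belongs to $\cC$. It satisfies item 2 by Weyl's inequality, the bound $\|\Phi_\lambda(E)\|\le1+\|E\|$, and Lemma~\ref{lem:long}.

Given $\lambda$, run \eqref{eq:method} with $\lambda_k=\max\{\lambda,2^{-k}\|M\|\}$. Once the parameter is constant, the argument of Property~\ref{prop}(1) gives $\|X_{k+2}-X_{k+1}\|_F\le\varepsilon\|X_{k+1}-X_k\|_F$. The iterates thus converge to a fixed point $\hat X$, which minimizes $F_\lambda$. As $\cN$ is closed, $\hat X$ has the form \eqref{eq:form}, and
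\begin{equation}\label{eq:certificate}
-\nabla f(\hat X)=\lambda G,\qquad G=\clip(M/\lambda+E).
\end{equation}

Let $X'$ be another minimizer. Since $f$ is strictly convex in the observed entries, $P_\Omega X'=P_\Omega\hat X$. So the gradients agree, and $\langle G,X'\rangle=\|X'\|_*$. As $\|G\|\le1$, every eigenvector of $X'$ with nonzero eigenvalue is an eigenvector of $G$ with eigenvalue $\pm1$. Hence $X'\in\cC$. The difference $\Delta=X'-\hat X$ satisfies $H\Delta=\Delta$, and \eqref{eq:restricted} forces $\Delta=0$. The rest of item 1, and item 3, now follow from Property~\ref{prop}.

The last assertion is trivial if $\|M\|\le\ulam$. Otherwise the constant sequence $\lambda_k=\|M\|$ is admissible. It gives $-\nabla f(0)=M+\|M\|E_0$ with $\|E_0\|\le1/4$, so $\|\nabla f(0)\|\ge\frac34\|M\|$.
\end{proof}

\begin{theorem}\label{thm:2}
Under the assumptions and on the event of Theorem~\ref{thm:1}, let $0<\eta\le1/2$ and run \eqref{eq:method} with $\lambda_k=(1-\eta)^k\|\nabla f(0)\|$. Then, for every $k$ and every $\lambda\in[\lambda_{k+1},\lambda_k]$ with $\lambda\ge\ulam$,
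\begin{gather}
\|X_{k+1}-\hat X(\lambda)\|_F\le8\eta\lambda\sqrt{r_\lambda},\label{eq:tracking}\\
0\le f(X_{k+1})-\varphi(g(X_{k+1}))\le F_\lambda(X_{k+1})-\min F_\lambda\le C\eta^2f(\hat X(\lambda)),\label{eq:gap}
\end{gather}
where $C$ is an absolute constant. In particular, for $0<\delta\le1$ and positive $\lambda_{\min}\in[\ulam,\lambda_0]$, a run of $O(1+\delta^{-1/2}\log(\lambda_0/\lambda_{\min}))$ steps provides, for every $\lambda\ge\lambda_{\min}$, an iterate with objective gap at most $\delta f(\hat X(\lambda))$.
\end{theorem}

\begin{proof}
Up to index $k$ the sequence agrees with the admissible sequence $\max\{\lambda_j,\ulam\}$. Put $d_j=\|X_j-\hat X(\lambda_j)\|_F$ and $a_j=\eta\lambda_j\sqrt{r_{\lambda_j}}$, so that $a_j\le2a_{j+1}$. Since $\hat X(\lambda_0)=0$, we have $d_0=0$. For $j<k$, Theorem~\ref{thm:1} gives $d_{j+1}\le\varepsilon d_j+4a_{j+1}$. By induction, $d_k\le8a_k$.

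Let $a=\eta\lambda\sqrt{r_\lambda}$. Then $a_k\le2a$ and $\lambda_k-\lambda\le2\eta\lambda$. Consequently
\[
\|X_{k+1}-\hat X(\lambda_k)\|_F\le4a,\qquad\|\hat X(\lambda_k)-\hat X(\lambda)\|_F\le4a,\qquad\|X_k-X_{k+1}\|_F\le20a .
\]
This proves \eqref{eq:tracking}, and Property~\ref{prop}(3) bounds the objective gap by $(5+2\sqrt2)a\cdot8a\le64a^2$.

In view of \eqref{eq:height}, it remains to show that $f(\hat X(\lambda))\ge\lambda^2r_\lambda/40$. Let $(u_i,v_i)$ be a singular pair of $M$ with $i\le r_\lambda$. Then $x=(u_i,v_i)/\sqrt2$ is a unit eigenvector of the symmetric matrix $M$. Take $G$ and $E$ as in \eqref{eq:certificate}. Since $\clip$ is $1$-Lipschitz, the spectral theorem gives
\[
|x^TGx-\clip(s_i/\lambda)|\le\|(M/\lambda+E-s_i/\lambda)x\|=\|Ex\|\le1/4 .
\]
Hence $-u_i^T\nabla f(\hat X(\lambda))v_i\ge\lambda/4$. The matrix $\Delta=\sum_{i\le r_\lambda}u_iv_i^T$ belongs to $\cC$. By Cauchy--Schwarz and \eqref{eq:restricted},
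\[
\Big(\frac{\lambda r_\lambda}4\Big)^2\le\langle\nabla f(\hat X(\lambda)),\Delta\rangle^2
\le2f(\hat X(\lambda))\,\frac{\|P_\Omega\Delta\|_F^2}p\le\frac52\,r_\lambda\,f(\hat X(\lambda)).
\]
This proves \eqref{eq:gap}. For the last statement, take $\eta$ to be a small multiple of $\sqrt\delta$, and note that $X_0=0$ is the minimizer for all $\lambda\ge\lambda_0$.
\end{proof}

\begin{remark}
The order of the step count cannot be improved by any method that outputs one list of matrices to serve all parameters. Take $p=1$, $\sigma=0$, $r=1$ and $\lambda<s_1$. Then $f(\hat X(\lambda))=\lambda^2/2$, the path has unit speed, and the objective gap of $X$ is at least $\frac12\|X-\hat X(\lambda)\|_F^2$. So one matrix serves both $\lambda$ and $\lambda'$ at relative accuracy $\delta$ only if $|\lambda-\lambda'|\le\sqrt\delta\,(\lambda+\lambda')$.
\end{remark}

\begin{remark}
Take $\varepsilon=1/4$, start from the value $\lambda_0$ in Theorem~\ref{thm:1}, and use $\lambda_k=\max\{2^{-k}\lambda_0,\ulam\}$. For exact data, $\|X_{k+1}-M\|\le\frac54\,2^{-k}\lambda_0$ for all $k$, whatever the condition number. For noisy data, $1+\lceil\log_2(\lambda_0/\ulam)\rceil$ steps give
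\[
\|X-M\|_F\le C\sigma\sqrt{\chi\,rn\log^3n\,/\,p}.
\]
This is the oracle error of \cite{CP} up to the factor $\sqrt{\chi\log^3n}$. Each step needs at most $r$ singular triplets of the sum of a sparse matrix and a matrix of rank at most $r$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For matrix completion under condition \eqref{eq:assumption}, we have justified the use of fixed-point continuation proposed in \cite{Fest}. With unit step length, one run of low-rank iterates follows the trade-off curve from its first point down to $\ulam$, and passes through the singular values without slowing down. The guarantee holds for all admissible schedules at once, including non-monotone ones and those driven by feedback.

The result has limits. It concerns uniform random sampling and exact proximal steps, and it says nothing about parameters below $\ulam$. The sample size is linear in the rank, up to logarithms, only when $r\sqrt\nu$ is at most polylogarithmic. The factor $\chi$ enters in a single place, inequality \eqref{eq:chi}, where we pay for uniformity over a ball of coefficients. We do not know whether it can be removed.

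\end{document}
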